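# Sample-Optimal PAC Combinatorial Pure Exploration Requires a Nearly Linear Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of sampling are needed to attain the minimax sample complexity of Combinatorial Pure Exploration (CPE) in the PAC setting. Algorithms based on successive acceptance or on experimental design use logarithmically many rounds. We prove that with $n$ arms, $n^{1-o(1)}$ rounds are necessary. For every $r$ up to $n^{1-o(1)}$, we construct a decision class with a polynomial-time oracle on which $r$-round algorithms cannot beat uniform sampling, while $O(r\log^3 n)$ rounds save a factor of $\sqrt{n/r}$, both up to factors of $n^{o(1)}$. The result is tight at both ends of the range of $r$. For finding a maximum weight tree in a sparse graph, we exhibit a family on which the complete trade-off is $\widetilde\Theta((n^{3/2}+n^2/r^2)/\epsilon^2)$ samples in $r$ rounds. The upper bounds come from a new acceptance algorithm, which estimates optimal values without learning the solutions that attain them.

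## 1 Introduction

In CPE, a learner has access to $n$ arms with unknown expected rewards, and must select a set of arms with a nearly maximal total reward out of a given decision class. For example, the arms may be the links of a network, and the decision class may consist of its paths, matchings or trees. The baseline method pulls all arms equally often. If arm sets have at most $d$ elements, it finds an $\epsilon$-optimal set using $\widetilde O(nd^2/\epsilon^2)$ pulls.

Ben-David and Sabato (2022) proposed `CSALE`, a light algorithm that improves on this baseline for favorable rewards. It runs for $O(\log d)$ rounds, accepts arms whose gap is large, and eliminates the arms that conflict with them. They asked whether this framework can achieve the savings of heavier algorithms. Those algorithms include methods that solve an experimental design problem in each of logarithmically many phases. A small number of rounds is attractive because the pulls within a round can be made in parallel, and because optimization is needed only between rounds.

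In this work, we show that no algorithm with few rounds can be close to optimal, regardless of its computational resources. To come within a factor of $n^{o(1)}$ of the minimax sample complexity on every decision class, $n^{1-o(1)}$ rounds are necessary, and $n$ rounds are sufficient. Algorithms with $n^{o(1)}$ rounds can lose a factor of $n^{1/2-o(1)}$. These statements hold for every small $\epsilon$, and the lower bounds use independent Bernoulli arms.

On the positive side, we show that acceptance followed by structural elimination can beat all of these phased methods by a polynomial factor. A gap is a difference between two optimal values. Estimating an optimal value can take about $d$ times fewer samples than finding a solution that attains it. We propose an algorithm, `CAVE` (Combinatorial Acceptance by Value Estimation), which uses this to decide what to accept before it learns any solution. The cheap estimates follow long chains of dependent observations, and our lower bounds show that such chains cannot be avoided.

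The phenomenon already occurs for a standard graph problem. On a family of maximum weight tree problems, we determine the optimal sample complexity for every number of rounds, up to logarithmic factors. `CAVE` attains it with near-linear computation.

## 2 Related Work

The CPE model and the first general PAC algorithm are due to Chen et al. (2014). Sharper instance-dependent guarantees were obtained by Chen et al. (2017), Cao and Krishnamurthy (2019) and Katz-Samuels et al. (2020). The last of these works is governed by a Gaussian width, and its authors note that they know of no setting where adaptivity improves on this width by more than a logarithmic factor.

For selecting the best $k$ arms, an iterated-logarithmic number of rounds is enough (Agarwal et al. 2017). Tuynman and Degenne (2025) give instance-dependent bounds on the number of batches in pure exploration, which are logarithmic. Haghtalab, Montasser and Qiao (2025) study rounds in multi-distribution learning. We are not aware of an earlier polynomial lower bound on the number of rounds in CPE.

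The closest result is that of Maiti, Xu and Jamieson (2026). They separate non-adaptive from adaptive algorithms by a polynomial factor, for linear bandits over a union of Euclidean balls. Their algorithm estimates the optimal value in each ball, and then solves only the best one. We adopt this two-stage plan. Their lower bound concerns one round and real-valued actions. Ours holds for up to $n^{1-o(1)}$ rounds, with arm sets and single-arm pulls.

Several of our tools come from sublinear algorithms. Canonne and Gur (2017) prove an adaptivity hierarchy for property testing, by encoding a pointer-following problem with a locally testable and decodable code. We use the same idea. However, a tester reads exact symbols and solves a promise problem, whereas a PAC algorithm must achieve additive error $\epsilon$ for every reward vector. The decision class in our main construction is designed to bridge this difference. Our tree estimator builds on Chazelle, Rubinfeld and Trevisan (2005), and our hard graphs use a parity gadget of the kind found in streaming lower bounds (Assadi and N 2021). We combine accuracy levels by multilevel Monte Carlo (Giles 2008).

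## 3 Setting and Notation

Each arm $a\in[n]$ has a reward distribution on $[0,1]$ with mean $\mu_a$. The decision class is $\mathcal M\subseteq 2^{[n]}$, and $d$ is the largest size of a set in $\mathcal M$. The class is *uniform* if all its sets have size $d$. For a vector $w$, write $w(M):=\sum_{a\in M}w_a$ and $\mathrm{val}(w):=\max_{M\in\mathcal M}w(M)$. A set $M\in\mathcal M$ is $\epsilon$-optimal if $\mu(M)\ge \mathrm{val}(\mu)-\epsilon$.

In a *round*, an algorithm chooses a multiset of arms, based on its randomness and on earlier rounds, and then observes their rewards. Let $S_r(\mathcal M,\epsilon)$ be the smallest $S$ such that some $r$-round algorithm always makes at most $S$ pulls and, on every instance, returns an $\epsilon$-optimal set with probability at least $0.9$. The algorithm knows $\mathcal M$ and $\epsilon$ and has unlimited computation. The minimax sample complexity is $S_\infty:=\min_r S_r$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors that are polylogarithmic in $n$ and in the inverse failure probability. The hidden factors never depend on $\epsilon$.

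Given a class $\mathcal B$ on $m$ arms, let $\mathcal B^{(K)}$ be the union of $K$ copies of $\mathcal B$ on disjoint *blocks* of arms. A member of $\mathcal B^{(K)}$ is thus an arm set from a single block.

We also consider algorithms that read entries of a fixed vector without noise. We call such a reading a *look-up*. Rounds of look-ups are defined in the same way as rounds of pulls.

## 4 The `CAVE` Algorithm

`CAVE` works on a class $\mathcal B^{(K)}$. It estimates the optimal value of each block, accepts the best block, and eliminates the arms of all other blocks. It relies on a class-specific subroutine, which estimates how the optimal value changes between two nearby vectors.

**Definition 4.1.** A *$(q,h)$-estimator* for $\mathcal B$ is a randomized procedure that gets an integer $s\ge1$ and look-up access to $w,w'\in[0,1]^m$, where looking up $a$ returns $(w_a,w'_a)$. It makes at most $qs$ look-ups in at most $h$ rounds. With probability at least $2/3$, its output is within $d\|w-w'\|_\infty/\sqrt s$ of $\mathrm{val}(w)-\mathrm{val}(w')$.

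Like `CSALE`, the algorithm uses accuracy levels that halve from $\epsilon$ down to about $\epsilon/d$. For $n=Km$, set
$$L:=\lceil\log_2(4d)\rceil,\qquad \epsilon_t:=2^{-t}\epsilon,\qquad N_t:=\Big\lceil \frac{\ln(4n(L+1)/\delta)}{2\epsilon_t^2}\Big\rceil .$$
For $t=0,\dots,L$, let $w^t_a$ be the average of $N_t$ pulls of arm $a$ that are reserved for this entry. These pulls are made only when the entry is first looked up. Let $\mathrm{val}_i$ denote the optimal value within block $i$.

> **Algorithm 1: `CAVE`**
>
> **Input:** $\epsilon\in(0,1]$, $\delta\in(0,1)$.
>
> 1. Look up all of $w^0$, and compute $\mathrm{val}_i(w^0)$ for every block $i$.
> 2. In parallel, for every $i\in[K]$ and $t\in[L]$, run the estimator $\lceil18\ln(2KL/\delta)\rceil$ times on block $i$ of $(w^t,w^{t-1})$, with $s_t:=\lceil(12Ld\,2^{-t})^2\rceil$. Let $\hat\Delta_{i,t}$ be the median output.
> 3. Accept a block that maximizes $V_i:=\mathrm{val}_i(w^0)+\sum_{t=1}^L\hat\Delta_{i,t}$. Eliminate the other blocks.
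> 4. Look up $w^L$ on the accepted block, and return a set in this block that maximizes $w^L(M)$.

The cost of a look-up grows as $4^t$, while $s_t$ shrinks as $4^{-t}$. All levels therefore have about the same budget.

**Number of rounds.** Steps 1 and 2 run simultaneously, so `CAVE` uses one more round than its estimator.

## 5 Analysis

We first state the guarantee of `CAVE`, which is proved in Appendix A.

**Theorem 5.1.** *Suppose that $\mathcal B$ has a $(q,h)$-estimator. Then `CAVE` returns an $\epsilon$-optimal set of $\mathcal B^{(K)}$ with probability at least $1-\delta$. It uses at most $h+1$ rounds and $\widetilde O((Km+Kqd^2+md^2)/\epsilon^2)$ pulls.*

Our main result is the following.

**Theorem 5.2.** *There is a function $\psi(n)=\exp(O(\sqrt{\log n\log\log n}))$ with the following property. For all sufficiently large $n$ and every $1\le r\le n/\psi(n)$, there are a uniform class $\mathcal M$ on at most $n$ arms, with a polynomial-time optimization oracle, and $r'=O(r\log^3n)$, such that for all $\epsilon\in(0,1/12]$,*
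$$S_r(\mathcal M,\epsilon)\ \ge\ \frac{1}{\psi(n)}\cdot\frac{n\,d^2}{\epsilon^2},\qquad S_{r'}(\mathcal M,\epsilon)\ \le\ \psi(n)\cdot\frac{\sqrt{nr}\;d^2}{\epsilon^2}.$$

Next, let $\mathcal B$ be the class of spanning trees of a connected graph $H$. Since rewards are non-negative, optimizing over $\mathcal B^{(K)}$ is the problem of finding a maximum weight tree in the disjoint union of $K$ copies of $H$.

**Theorem 5.3.** *For all sufficiently large $d$, there is a connected graph with $d+1$ vertices and at most $4d$ edges whose class $\mathcal B$ of spanning trees satisfies, for all $r\ge1$ and $\epsilon\in(0,1/12]$,*
$$S_r(\mathcal B^{(d)},\epsilon)=\widetilde\Theta\Big(\frac{d^3+d^4/r^2}{\epsilon^2}\Big).$$
*The upper bound holds for every connected graph of this size.*

The last theorem limits how large such separations can be. Its proof uses standard arguments and is given in Appendix B.

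**Theorem 5.4.** *Every class satisfies $S_r\le(1+2n/r)S_\infty$. If the class is uniform and $\epsilon\le1/12$, then also $S_1=O(\sqrt{n\log n})\cdot S_\infty$.*

Consider the largest ratio $S_r/S_\infty$ over uniform classes on $n$ arms. By Theorems 5.2 and 5.4, it equals $n^{1/2\pm o(1)}$ whenever $r=n^{o(1)}$. It is still polynomial for $r=n^{1-\alpha}$ with any fixed $\alpha>0$, and it is at most $3$ for $r=n$.

**Example 5.5.** The class in Theorem 5.3 has $n=\Theta(d^2)$ arms, and uniform sampling uses $\widetilde\Theta(n^2/\epsilon^2)$ pulls. Every PAC algorithm with polylogarithmically many rounds needs $\widetilde\Omega(n^2/\epsilon^2)$ pulls in the worst case. This includes `CSALE` with any elimination function. With $O(n^{1/4})$ rounds, `CAVE` uses $\widetilde O(n^{3/2}/\epsilon^2)$ pulls on every instance. It runs only Kruskal's algorithm and short prefixes of Prim's algorithm, so its computation, apart from averaging rewards, takes time $\widetilde O(n)$. $\square$

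We now prove two lemmas that are shared by both lower bounds. We then treat trees, and finally prove Theorem 5.2.

**A search problem that requires many rounds.** Fix integers $b,r\ge1$, and set
$$W:=2^b,\quad J:=2b+4,\quad \kappa:=2\lceil\log_2(128r^2W)\rceil,\quad \Lambda:=4Jr\kappa b,\quad \Gamma:=\Lambda W/2 .$$
Note that $\Lambda=O(r\log^3(rW))$, and that increasing $b$ by one multiplies $\Gamma$ by at most a constant.

Consider a network of $\Lambda$ layers acting on the *positions* $\{0,1\}^b$. The layers are grouped into *windows* of $b$ consecutive layers, and the windows are grouped into $J$ *segments* of $4r\kappa$ windows each. The $i$th layer of a window splits the positions into pairs that differ in coordinate $i$. These pairs are the $\Gamma$ *cells* of the network.

A *table* gives each cell a *swap bit*, and a *twist bit* for each of its two positions. One *lane* starts from each position. When a lane enters a cell, it collects the twist bit of its current position. It then moves to the other position of the cell if the swap bit is $1$. Every twist bit is collected by exactly one lane. The *parity* of a lane is the XOR of the bits that it collects.

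For $j\in\{0,1\}$, let $\mathcal T_j$ be the law of a uniformly random table conditioned on all lanes having parity $j$. Under both laws, the swap bits are uniform. A *query* reveals the three bits of one cell.

**Lemma 5.6.** *If an $r$-round algorithm makes at most $\Gamma/(1024b)$ queries, then its acceptance probabilities under $\mathcal T_0$ and $\mathcal T_1$ differ by at most $1/32$.*

*Proof.* We may assume that the algorithm is deterministic. Call a lane *completed* if all its cells are queried.

*Step 1: reduction to completing a lane.* Fix the swap bits. Under either $\mathcal T_j$, any set of twist bits that omits a bit of every lane is uniformly distributed. Hence a transcript with no completed lane has the same probability under $\mathcal T_0$, under $\mathcal T_1$, and under a uniform table. It thus suffices to show that for a uniform table, some lane is completed with probability at most $1/32$. For such a table we can fix the twist bits, so that the algorithm learns only swap bits.

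*Step 2: a single segment.* Fix positions $x,y$, and follow the lane that enters the segment at $x$. Let $E$ be the event that it exits at $y$. Let $G$ be the event that $E$ holds, the lane is completed within the segment, and at most $Q_0:=r\kappa W/256$ cells of the segment are queried. We show that for every $r$-round algorithm on this segment,
$$\Pr[G]\le \frac1{16W}.\tag{1}$$
We may stop the algorithm before it exceeds $Q_0$ queries.

Within a window, each entry position is joined to each exit position by exactly one *route*, that is, a sequence of $b$ cells together with values of their swap bits. When a cell is queried, we add to each entry position $e$ of its window a *load*, equal to the fraction of the $W$ routes from $e$ that use this cell. A uniform route from a uniform entry is at a uniform position in every layer, so each query adds a total load of $2$.

Consider the cells that were queried before round $t$. In round $t$, call a window

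- *open* if the load at the lane's entry position is at most $1/2$;
- *good* if it is open and the lane avoids the queried cells in it;
- *shielded* if there is a good window before it and a good window after it.

Condition on the transcript before round $t$. Given the entry position, a route that avoids the queried cells is followed with probability $1/W$. Therefore, given all earlier windows, an open window is good with probability at least $1/2$.

We claim that, starting from any position at a window boundary, for any position $e$ at a later boundary,
$$\Pr[\text{the lane passes a good window and then arrives at }e]\le 2/W.\tag{2}$$
Let $O_i$ be the event that window $i$ is open and no window between the starting boundary and window $i$ is good. This event depends only on windows before $i$. Given the swap bits outside window $i$, arriving at $e$ requires one specific route through window $i$, since the later windows act as a permutation. If window $i$ is good, this route avoids the queried cells. Hence the probability in (2) is at most $\sum_i\Pr[O_i]/W$. Also, $\Pr[O_i]\le2\Pr[i\text{ is the first good window}]$, which proves (2).

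Apply (2) before and after a given window. The probability that the lane enters this window at $e$, the window is shielded, and $E$ holds is then at most $4/W^2$. Let $Y$ be the total load, over all rounds, that is added at the lane's entry positions to windows that are shielded in that round. The queries of a round are determined by the earlier transcript, so
$$\mathbb E[Y\mathbf 1_E]\le 8Q_0/W^2 .$$

Let $F$ be the event that in some round, the sequence of open windows has $\kappa$ consecutive members of which none is good. Then $\Pr[F]\le r\cdot4r\kappa\cdot2^{-\kappa}\le1/(32W)$, where we used $\kappa\le2^{\kappa/2}$. Outside $F$, at most $2\kappa$ windows are open and unshielded in each round. Thus at least $2r\kappa$ windows are shielded in every round in which they are open.

If the lane is completed, its entry position to every window ends with load at least $1$, because its first cell in that window is queried. So on $G\setminus F$, each of these $2r\kappa$ windows contributes more than $1/2$ to $Y$, and $Y\ge r\kappa$. By Markov's inequality,
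$$\Pr[G]\le \frac{8Q_0}{r\kappa W^2}+\frac1{32W}=\frac1{16W}.$$

*Step 3: all segments.* The total budget is $\Gamma/(1024b)=JQ_0/2$, so at least $J/2$ segments receive at most $Q_0$ queries. Fix a set $I$ of $J/2$ segments and positions $x_0,\dots,x_J$. For $j\in I$, let $G_j$ be the event of Step 2 for segment $j$ and the pair $(x_{j-1},x_j)$. For $j\notin I$, let $G_j$ be the event that segment $j$ maps $x_{j-1}$ to $x_j$, which has probability $1/W$.

We use the product argument of Nisan, Rudich and Saks (1999). Given a transcript, let $\Phi_j^t$ be the largest conditional probability of $G_j$ that can be reached with $t$ more rounds of queries to segment $j$. The unrevealed bits of different segments are independent, so the corresponding quantity for $\bigcap_jG_j$ is $\prod_j\Phi^t_j$. This is immediate for $t=0$. For $t>0$, any choice of the next queries gives, by induction, the value $\prod_j\mathbb E[\Phi_j^{t-1}]$, and each factor can be maximized separately.

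Together with (1), this gives $\Pr[\bigcap_jG_j]\le W^{-J}4^{-J}$. There are at most $2^J$ sets $I$ and $W^{J+1}$ sequences of positions. Hence some lane is completed with probability at most $W2^{-J}\le1/32$. $\square$

**From look-ups to pulls.** Call a uniform class $\mathcal B$ on $m$ arms *$(r,Q,g)$-hard*, where $g\ge1$, if there are distributions $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^m$ with two properties:

- $\mathrm{val}(z)\ge\mathrm{val}(z')+g$ for all $z$ in the support of $\mathcal D_1$ and all $z'$ in the support of $\mathcal D_0$.
- For every $r$-round algorithm with at most $Q$ look-ups, the acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $1/32$.

**Lemma 5.7.** *If $\mathcal B$ is $(r,Q,g)$-hard, $K\ge20$ and $\epsilon\le1/12$, then*
$$S_r(\mathcal B^{(K)},\epsilon)=\Omega\Big(\frac{Kg^2Q^3}{m^2\epsilon^2}\Big).$$

*Proof.* Let $\theta:=2\epsilon/g\le1/4$. A vector $z\in\{0,1\}^m$ defines Bernoulli rewards on a block, with means $1/2+\theta z_a$. The optimal value of this block is $d/2+\theta\,\mathrm{val}(z)$.

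Take an $r$-round algorithm with budget $S=S_r$, and draw all blocks independently from $\mathcal D_0$. By averaging, some block $i$ satisfies
$$\mathbb E[\text{pulls in block }i]/S+\Pr[\text{the output is in block }i]\le2/K .$$
We build a test for an unknown vector $z$. Place $z$ in block $i$, simulate the other blocks from $\mathcal D_0$, and run the algorithm. Stop and accept if it is about to exceed $T:=20S/K$ pulls in block $i$. Also accept if its output is in block $i$.

Under $\mathcal D_0$, Markov's inequality and $K\ge20$ show that the test accepts with probability at most $0.1$. Under $\mathcal D_1$, every set outside block $i$ is suboptimal by at least $2\epsilon$, so the test accepts with probability at least $0.9$.

We now simulate the pulls by look-ups, using a simple form of an idea of Ben-David and Blais (2020). Let $\gamma:=Q/(20m)$, which is less than $1$ since $Q<m$, and let $N:=\lfloor\gamma^2/(2\theta^2)\rfloor$. By Pinsker's inequality, the two possible laws of the first $N$ rewards of an arm are at total variation distance at most $\theta\sqrt{2N}\le\gamma$. They can therefore be written as $(1-\gamma)P+\gamma P_{z_a}$, where $P$ does not depend on $z_a$.

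Mark each arm independently with probability $\gamma$. Draw its first $N$ rewards from $P_{z_a}$ if it is marked, and from $P$ otherwise. We need to look up $z_a$ only if $a$ is marked or is pulled more than $N$ times, and this can be done in the round where the need arises.

The simulation is exact and uses $r$ rounds. At most $T/(N+1)\le2T\theta^2/\gamma^2$ arms are pulled more than $N$ times. More than $Q/2$ arms are marked with probability at most $0.1$, and in that case we reject without any look-ups. If $2T\theta^2/\gamma^2\le Q/2$, we obtain a test with at most $Q$ look-ups whose acceptance probabilities differ by at least $0.7$. This contradicts hardness. Hence $T>Q\gamma^2/(4\theta^2)$, which is the claim. $\square$

**Maximum weight trees.** We first construct the estimator.

**Lemma 5.8.** *For every $h\ge1$, the spanning trees of a connected graph with $d+1$ vertices and $m$ edges have a $(q,h)$-estimator with $q=O\big(\frac md\log(2m)+\frac m{h^2}\big)$.*

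*Proof.* If $s>m$ or $8\sqrt s>h$, look up all the edges in one round and answer exactly. This fits the budget, so assume otherwise.

Let $\sigma:=\|w-w'\|_\infty$, and let $\rho:=2m/(d+1)$ be the average degree. Give each vertex the weight $\omega(v):=\deg(v)+\rho$, whose average is $2\rho$. Let $C_v(x)$ be the component of $v$ in the subgraph of edges with $w_a>x$. By Kruskal's algorithm,
$$\mathrm{val}(w)=\int_0^1\big(d+1-\#\text{components at }x\big)\,dx=\sum_v\int_0^1\Big(1-\frac{\omega(v)}{\omega(C_v(x))}\Big)dx .$$
Let $\tau_w(v,B)$ be the length of the interval $\{x\in[0,1]:\omega(C_v(x))>B\}$. Draw a uniform vertex $v$ and a uniform $\xi\in(0,1)$, and set $B:=\omega(v)/\xi$. Then
$$\mathrm{val}(w)=(d+1)\,\mathbb E[\tau_w(v,B)],\qquad |\tau_w(v,B)-\tau_{w'}(v,B)|\le\sigma .$$

To compute $\tau_w(v,B)$, grow a set from $v$ by repeatedly following the heaviest edge that leaves it, until its $\omega$-weight exceeds $B$. If this never happens, then $\tau_w(v,B)=0$. Otherwise, $\tau_w(v,B)$ is the smallest weight of a followed edge. Indeed, for smaller $x$ the final set lies in $C_v(x)$. For all other $x$, the component $C_v(x)$ lies in the set from which that edge was followed. This takes at most $B$ look-ups in at most $B/\rho$ rounds.

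Let $\beta:=8\sqrt s$, and define
$$Z:=(d+1)\big(\tau_w(v,B)-\tau_{w'}(v,B)\big)\mathbf 1[B\le\rho\beta].$$
Since $\Pr[B>\rho\beta]\le2/\beta$, the bias of $Z$ is at most $4d\sigma/\beta=d\sigma/(2\sqrt s)$. Also $|Z|\le2d\sigma$. By Chebyshev's inequality, the average of $96s$ independent copies of $Z$ is within $d\sigma/(2\sqrt s)$ of its mean with probability at least $5/6$.

The copies run in parallel in at most $\beta\le h$ rounds. Each has an expected cost of at most $2\mathbb E[B\mathbf 1[B\le\rho\beta]]\le4\rho\ln\beta$ look-ups. We abort if the total is about to exceed six times the resulting bound on its expectation. This adds at most $1/6$ to the failure probability. $\square$

*Proof of Theorem 5.3.* For $r=1$, the upper bound is given by uniform sampling. For $r\ge2$, it follows from Theorem 5.1 and Lemma 5.8 with $h=r-1$.

For the lower bound, we turn the network with parameters $b,r$ into a connected graph $H_{b,r}$. It has a root, and vertices $(i,x,j)$ for $0\le i\le\Lambda$, $x\in\{0,1\}^b$ and $j\in\{0,1\}$. For each cell of layer $i$, include all $16$ edges between the four vertices of level $i-1$ and the four vertices of level $i$ whose positions belong to the cell. Join the root to $(0,x,0)$ and $(\Lambda,x,0)$ for every $x$. There are $2W(\Lambda+1)$ non-root vertices, and at most four times as many edges.

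Given a table, set $z=1$ on the root edges. If a lane enters layer $i$ at $x$, collects the twist bit $c$ and leaves at $x'$, set $z=1$ on the two edges from $(i-1,x,j)$ to $(i,x',j\oplus c)$, for $j\in\{0,1\}$. Set $z=0$ elsewhere.

Each lane gives two disjoint paths of edges with $z=1$. If its parity is $1$, both paths are attached to the root. If its parity is $0$, exactly one is. Thus $\mathrm{val}(z)$ is larger by $W$ under $\mathcal T_1$ than under $\mathcal T_0$. A look-up of an edge can be answered by one cell query. By Lemma 5.6, the spanning trees of $H_{b,r}$ are $(r,\Gamma/(1024b),W)$-hard.

For each power of two $r\le\sqrt d$, take the largest $b$ for which $H_{b,r}$ has at most $d/\log_2d$ non-root vertices. For large $d$ such a $b$ exists, and it gives $\Gamma=\widetilde\Omega(d)$ and $W=\widetilde\Omega(d/r)$. Identify the roots of these graphs, and add pendant edges until there are $d+1$ vertices. The resulting graph has at most $4d$ edges. It inherits each hardness property, by setting $z=0$ outside the relevant subgraph.

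Lemma 5.7 with $K=d$ now gives $S_r=\widetilde\Omega(d^4/(r^2\epsilon^2))$ for these values of $r$. By monotonicity, the same holds for all $r\le\sqrt d/2$.

It remains to show $S_\infty=\Omega(d^3/\epsilon^2)$, which also covers larger $r$. Choose one spanning tree in each block, and apply Lemma B.1(a) to pairs of these trees. By the Cauchy–Schwarz inequality, each such tree $M$ has $\sum_{a\in M}T_a\ge d^2/(113\epsilon^2)$. Summing over the $d$ blocks completes the proof. $\square$

**The class for Theorem 5.2.** In the tree construction, lanes of length $\Lambda$ affect only about a $1/\Lambda$ fraction of the value. We avoid this loss by encoding the table as a polynomial.

Let $k\ge4$ and $\ell\ge2$ be integers with $\ell^k\ge3\Gamma$. Let $D:=2k(\ell-1)$, and choose a prime $p$ with $4(D+2)\le p\le8(D+2)$. Set
$$U:=\mathbb F_p^k,\qquad d:=p^k,\qquad m:=pd,\qquad R:=d/p^3 .$$
Below, a *polynomial* is a function $U\to\mathbb F_p$ of total degree at most $D$. By the Schwartz–Zippel lemma, distinct polynomials differ on at least $3d/4$ points.

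Assign the $3\Gamma$ bits of a table to distinct points of the grid $\{0,\dots,\ell-1\}^k$. A polynomial then defines a table, in which a bit is $1$ if the corresponding value is nonzero. Call the polynomial *forbidden* if the lane that starts at $0^b$ has parity $0$.

The arms are the pairs $(u,\alpha)\in U\times\mathbb F_p$. The class $\mathcal B$ consists of the graphs of all functions $y:U\to\mathbb F_p$ that differ from every forbidden polynomial on at least $R$ points. It is a uniform class with sets of size $d$.

For a weight vector $w$, let $y_w(u)$ be the first $\alpha$ that maximizes $w_{u,\alpha}$. For a polynomial $c$, define the *margin* at $u$ to be
$$\max\Big\{0,\ w_{u,c(u)}-\max_{\alpha\ne c(u)}w_{u,\alpha}\Big\},$$
and let $P_c(w)$ be the sum of the $R$ smallest margins. The margin vanishes wherever $y_w\ne c$. Hence $P_c(w)=0$ unless $y_w$ and $c$ differ on fewer than $R$ points.

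**Lemma 5.9.** *For all $w\in\mathbb R^m$,*
$$\mathrm{val}(w)=\sum_{u\in U}\max_\alpha w_{u,\alpha}-\sum_{c\text{ forbidden}}P_c(w).$$

*Proof.* If the graph of $y_w$ is in $\mathcal B$, then it is optimal and the second sum vanishes. Otherwise, exactly one forbidden polynomial $c$ is at distance less than $R$ from $y_w$. Every member of $\mathcal B$ differs from $c$ on at least $R$ points. At each of them, it falls short of the pointwise maximum by at least the margin. This proves the upper bound.

For the lower bound, choose $R$ points with the smallest margins, including all points where $y_w\ne c$. Use the best symbol other than $c(u)$ at these points, and use $c(u)$ elsewhere. This function loses exactly $P_c(w)$. Its distance from $c$ is $R$, and its distance from any other polynomial is at least $3d/4-R\ge R$. $\square$

We use the following theorem of Rubinfeld and Sudan (1996), which holds for primes $p\ge D+2$. For $y:U\to\mathbb F_p$, define
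$$y^{[v]}(u):=\sum_{i=1}^{D+1}(-1)^{i+1}\binom{D+1}{i}y(u+iv),\qquad \eta(y):=\Pr_{u,v\in U}\big[y^{[v]}(u)\ne y(u)\big].$$
If $y$ is a polynomial, then $\eta(y)=0$. Conversely, if $\eta(y)\le1/(2(D+2)^2)$, then $y$ differs from some polynomial on at most a $2\eta(y)$ fraction of the points.

If $y$ differs from a polynomial $c$ on at most a $2/p^2$ fraction of the points, a union bound gives, for every $u$,
$$\Pr_v\big[y^{[v]}(u)\ne c(u)\big]\le 2(D+1)/p^2\le1/4.\tag{3}$$

This yields a polynomial-time oracle for $\mathcal B$. Decode $y_w$ by taking the majority over all $v$. If the result is a forbidden polynomial at distance less than $R$ from $y_w$, return the function constructed in Lemma 5.9. Otherwise, return $y_w$.

**Lemma 5.10.** *$\mathcal B$ has a $(q,\Lambda+2)$-estimator with $q=O(p^4\Lambda\log m)$.*

*Proof.* Let $\sigma:=\|w-w'\|_\infty$ and $N:=170^2s$. If $N>d$, look up all $m\le pN$ arms and answer exactly. Assume from now on that $N\le d$. A value of $y_w$ or $y_{w'}$ costs $p$ look-ups.

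*Finding the relevant polynomials.* Test $O(p^2)$ random pairs $(u,v)$, in one round. By a Chernoff bound, with probability at least $0.99$ we can correctly assert one of the two statements $\eta(y_w)>1/(4p^2)$ and $\eta(y_w)\le1/p^2$.

A function within distance $R$ of a polynomial has $\eta\le(D+2)R/d\le1/(4p^2)$. So in the first case, $P_c(w)=0$ for every $c$. In the second case, $y_w$ is within distance $2d/p^2$ of a polynomial $c_w$, and $P_c(w)=0$ for all $c\ne c_w$. By (3) and a majority vote, we can evaluate $c_w$ at any point in one round, using $O(p^2\log m)$ look-ups. We will make $O(d)$ evaluations, so we can ensure that all of them are correct with probability at least $0.99$. We treat $w'$ in the same way.

Following the lane that starts at $0^b$ takes $O(\Lambda)$ evaluations in $\Lambda$ rounds. This tells us which of $c_w,c_{w'}$ are forbidden. Comparing them at four random points tells us whether they are equal, with error probability at most $4^{-4}$. We are left with at most two distinct forbidden polynomials. All other forbidden polynomials have $P_c(w)=P_c(w')=0$.

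*Estimating the terms of Lemma 5.9.* Sampling $N$ uniform points estimates the change in the first sum with expected error at most $d\sigma/\sqrt N$.

Now fix one of the remaining polynomials $c$. Let $x,x'\in\mathbb R^U$ be its margin vectors under $w,w'$, so that $\|x-x'\|_\infty\le2\sigma$. For $\lambda\in[0,1]$, sort $U$ by increasing $x'+\lambda(x-x')$, breaking ties in a fixed order. Let $\pi(\lambda,u)\in\{1/d,\dots,1\}$ be the fraction of points that come no later than $u$. The sum of the $R$ smallest coordinates is piecewise linear in $\lambda$. Integrating its derivative gives
$$P_c(w)-P_c(w')=d\cdot\mathbb E_{\lambda,u}\big[(x_u-x'_u)\,\mathbf 1[\pi(\lambda,u)\le R/d]\big],$$
where $\lambda$ and $u$ are uniform.

Average this expression over $N$ independent pairs $(\lambda,u)$, replacing $\pi$ by its empirical version in an independent sample of $N$ points. With the true $\pi$, the expected error would be at most $2d\sigma/\sqrt N$. The empirical version is unbiased and has variance at most $1/(4N)$, and $\pi(\lambda,u)$ is uniform on its range. By Chebyshev's inequality, the replacement changes an indicator with probability at most
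$$\frac1d\Big(1+2\sum_{j\ge1}\min\Big\{1,\frac{d^2}{4Nj^2}\Big\}\Big)\le\frac1d+\frac2{\sqrt N}\le\frac3{\sqrt N}.$$
The expected error for $c$ is therefore at most $8d\sigma/\sqrt N$.

With exact evaluations, the total expected error is at most $17d\sigma/\sqrt N=d\sigma/(10\sqrt s)$. By Markov's inequality and a union bound, the estimator fails with probability less than $1/3$. The last stage takes one round, and the total number of look-ups is $O(p^4+(\Lambda+N)p^2\log m)$. $\square$

**Lemma 5.11.** *$\mathcal B$ is $(r,\Gamma/(1024b),R)$-hard.*

*Proof.* To sample from $\mathcal D_j$, draw a table from $\mathcal T_j$ and write it on the grid, with zeros at the unused points. Draw $c$ uniformly from the polynomials that have these grid values and have degree at most $2(\ell-1)$ in each variable. Let $z$ be the indicator vector of the graph of $c$. By Lemma 5.9, $\mathrm{val}(z)=d-R$ for $j=0$, and $\mathrm{val}(z)=d$ for $j=1$.

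A look-up of $z$ can be answered by one evaluation of $c$. By Lemma 5.6, it suffices to simulate evaluations of $c$ using no more cell queries and no more rounds. We use an argument of Aaronson and Wigderson (2009).

For a grid point $\zeta$, let $\chi_\zeta$ be the polynomial of degree at most $\ell-1$ in each variable that equals the indicator of $\zeta$ on the grid. Given the set $Y\subseteq U$ of points evaluated so far, choose a set $A$ of grid points such that $\{\chi_\zeta|_Y:\zeta\in A\}$ is a basis of the span of all the restrictions $\chi_\zeta|_Y$. Then $|A|\le|Y|$. When $Y$ grows, independent restrictions stay independent, so $A$ can be extended.

For $\zeta\notin A$, write $\chi_\zeta|_Y=\sum_{\zeta'\in A}\beta_{\zeta'}\chi_{\zeta'}|_Y$. The polynomial
$$\chi_\zeta\cdot\Big(\chi_\zeta-\sum_{\zeta'\in A}\beta_{\zeta'}\chi_{\zeta'}\Big)$$
has degree at most $2(\ell-1)$ in each variable, vanishes on $Y$, and equals the indicator of $\zeta$ on the grid. Adding a multiple of it to $c$ changes the grid value at $\zeta$ and preserves $c|_Y$. Hence the law of $c|_Y$ given the table depends only on the grid values in $A$.

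In each round, the simulator extends $A$ and queries the cells whose bits are stored at its new points. It then draws the requested values of $c$ from their conditional law given the earlier answers. $\square$

*Proof of Theorem 5.2.* Write $f\approx f'$ if $f/f'$ and $f'/f$ are both at most $\exp(O(\sqrt{\log n\log\log n}))$. Set
$$X:=\sqrt{nr},\qquad k:=\big\lceil\sqrt{\log n/\log\log n}\,\big\rceil,\qquad \ell:=\lceil X^{1/k}\rceil .$$
Then $p\le16k\ell\approx1$ and $X\le d\le(32k)^kX$, so $d\approx m\approx R\approx X$. Let $K:=\lfloor n/m\rfloor$, and let $b$ be the largest integer for which $3\Gamma\le X$.

We have $n/X=X/r=\sqrt{n/r}\ge\sqrt{\psi(n)}$. If the constant in $\psi$ is large enough, it follows that $K\ge20$ and that such a $b\ge1$ exists. Moreover, $K\approx\sqrt{n/r}$, $\Gamma=\Theta(X)$ and $\Lambda=O(r\log^3n)$.

Let $\mathcal M:=\mathcal B^{(K)}$. By Lemmas 5.7 and 5.11, $\epsilon^2S_r$ is at least a constant times
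$$\frac{KR^2\Gamma^3}{b^3m^2}\approx KX^3\approx nd^2 .$$
Let $r':=\Lambda+3$. Lemma 5.10 gives an estimator with $q\approx r$. By Theorem 5.1, up to logarithmic factors, $\epsilon^2S_{r'}$ is at most
$$Km+Kqd^2+md^2\approx\sqrt{nr}\,d^2 .$$
Taking $\psi$ large enough to absorb the hidden factors completes the proof. $\square$

## 6 Discussion

We showed that the optimal sample complexity of PAC-CPE can require a nearly linear number of rounds, and that acceptance based on value estimates can be polynomially better than every algorithm with few rounds. Our results concern minimax rates, and the constants have not been tuned for practical use.

Two questions remain open. For $r=n^\alpha$ with $0<\alpha<1$, our bounds place the largest ratio $S_r/S_\infty$ over uniform classes between $\sqrt{n/r}$ and $\min\{\sqrt n,n/r\}$, up to factors of $n^{o(1)}$, and we do not know the exact exponent. We also do not know whether shortest paths or matchings can require polynomially many rounds.

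## A Proof of Theorem 5.1

Regard all the vectors $w^t$ as drawn in advance. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $\|w^t-\mu\|_\infty\le\epsilon_t$ for all $t$. Condition on such vectors. Then $\|w^t-w^{t-1}\|_\infty\le3\epsilon_t$, so each run of the estimator has error at most $3d\epsilon_t/\sqrt{s_t}\le\epsilon/(4L)$ with probability at least $2/3$.

The runs are conditionally independent. Applying Hoeffding's inequality again, all $KL$ medians have this accuracy with probability at least $1-\delta/2$. In that case, telescoping gives $|V_i-\mathrm{val}_i(w^L)|\le\epsilon/4$ for every block. The output $\hat M$ therefore satisfies $w^L(\hat M)\ge\mathrm{val}(w^L)-\epsilon/2$, and
$$\mu(\hat M)\ge\mathrm{val}(\mu)-\epsilon/2-2d\epsilon_L\ge\mathrm{val}(\mu)-\epsilon .$$

Step 1 makes $\widetilde O(Km/\epsilon^2)$ pulls, and Step 4 makes $\widetilde O(md^2/\epsilon^2)$ pulls. Since $2^L<8d$, we have $s_t=O(L^2d^24^{-t})$. One run of the estimator thus makes at most $qs_t(N_t+N_{t-1})=\widetilde O(qd^2/\epsilon^2)$ pulls, and there are $\widetilde O(K)$ runs. $\square$

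## B Proof of Theorem 5.4

Let $S:=S_\infty$, and fix an algorithm that attains it. Let $T_a$ be its expected number of pulls of arm $a$ when all rewards are Bernoulli$(1/2)$, so that $\sum_aT_a\le S$. For $|x|\le1/4$, the KL divergence between Bernoulli$(1/2)$ and Bernoulli$(1/2+x)$ is at most $4x^2$ in either direction.

**Lemma B.1.** *Let $\mathcal M$ be uniform and let $\epsilon\le1/12$.*

*(a) For all $M,M'\in\mathcal M$, we have $\sum_{a\in M\triangle M'}1/T_a\le113\epsilon^2$.*

*(b) If $\mathcal N\subseteq\mathcal M$ and $|M\triangle M'|\ge j\ge2$ for all distinct $M,M'\in\mathcal N$, then $\ln|\mathcal N|\le250\epsilon^2S/j^2$.*

*Proof.* (a) Assume $M\ne M'$. Let $\xi$ be non-negative on $M\setminus M'$, non-positive on $M'\setminus M$ and zero elsewhere, with $\|\xi\|_1=3\epsilon$. Since $\xi(M)-\xi(M')=3\epsilon$ and the class is uniform, no set is $\epsilon$-optimal for both Bernoulli instances with means $\frac12\pm\xi$.

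The two output laws are therefore at total variation distance at least $0.8$. One of them is at distance at least $0.4$ from the output law under the means $1/2$. Pinsker's inequality and the chain rule give $4\sum_aT_a\xi_a^2\ge0.32$. Taking $\xi$ supported on a single arm shows that $T_a>0$ on $M\triangle M'$. Taking $|\xi_a|$ proportional to $1/T_a$ proves the claim.

(b) Assume $|\mathcal N|\ge2$. Draw $M$ uniformly from $\mathcal N$, and use Bernoulli rewards with means $\frac12+\theta\mathbf 1_M$, where $\theta:=5\epsilon/j\le1/4$. An $\epsilon$-optimal output $\hat M$ has $|M\triangle\hat M|\le2\epsilon/\theta<j/2$, so it identifies $M$. The mutual information between $M$ and the transcript is at most $4\theta^2S$. By Fano's inequality, it is at least $0.9\ln|\mathcal N|-0.33\ge0.4\ln|\mathcal N|$. $\square$

*Proof of Theorem 5.4.* The first claim is trivial if $S\le r$. Otherwise, keep a buffer of $\lceil S/r\rceil$ unused rewards for every arm. In each round, refill the buffers and simulate the next $\lceil S/r\rceil$ pulls of the optimal algorithm. This takes $r$ rounds and at most $S+2nS/r$ pulls.

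For the second claim, assume $|\mathcal M|\ge2$. Ignore arms that belong to all sets or to none, since they cancel in every comparison. By Lemma B.1(a), every other arm has $T_a\ge1$, so there are at most $S$ such arms. For a parameter $A$, pull each of them $\lceil A(T_a+S/n)\rceil$ times, and return an empirically optimal set. This takes one round and at most $(2A+1)S$ pulls.

Let $Z_M$ be the estimation error of the reward of $M$. By Hoeffding's lemma and Lemma B.1(a), $Z_M-Z_{M'}$ is sub-Gaussian with variance proxy
$$O\Big(\min\Big\{\frac{\epsilon^2}{A},\ \frac{n|M\triangle M'|}{AS}\Big\}\Big).$$
Let $j_0:=\max\{2,\sqrt{n/\ln n}\}$ and $j_i:=2^ij_0$. Let $\mathcal N_i$ be a maximal subset of $\mathcal M$ whose pairwise symmetric differences have size at least $j_i$. Link each $M\in\mathcal M$ to a nearest member of $\mathcal N_0$, and each member of $\mathcal N_i$ to a nearest member of $\mathcal N_{i+1}$. Stop at the first $\mathcal N_i$ that is a singleton.

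The first links change fewer than $j_0$ arms, so they give at most $(2n+1)^{j_0}$ distinct differences. The expected maximum of their absolute errors is $O(\epsilon\sqrt{j_0\log n/A})$.

The links leaving $\mathcal N_i$ change fewer than $2j_i$ arms. By Lemma B.1(b), the expected maximum of their absolute errors is
$$O\Big(\sqrt{\frac{nj_i}{AS}\cdot\frac{\epsilon^2S}{j_i^2}}\Big)=O\Big(\epsilon\sqrt{\frac n{Aj_i}}\Big).$$
Summing over the levels gives
$$\mathbb E\max_{M,M'}|Z_M-Z_{M'}|=O\Big(\epsilon\sqrt{\frac{j_0\log n+n/j_0}{A}}\Big).$$
This is at most $\epsilon/10$ for a suitable $A=O(\sqrt{n\log n})$. By Markov's inequality, the returned set is $\epsilon$-optimal with probability at least $0.9$. $\square$
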